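# A finite-sample Mercer theorem on noncompact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a noncompact domain a Mercer kernel may be unbounded and its integral operator may have infinite trace. We show that square integrability alone gives a sharp comparison between this operator and the kernel matrix of $n$ random points. After deleting on average $O(\|K\|_2^2/\delta^2)$ points, no eigenvalue of the matrix exceeds the corresponding Mercer eigenvalue by more than $\delta$. The reverse inequalities hold after deleting the same proportion of the domain. The number of points does not depend on $n$, the dimension or the eigenfunctions. It is optimal, and no weaker condition on the eigenvalues suffices. The same method approximates quadratic problems over bounded functions at the rate $n^{-1/2}$. In particular, the optimal number $O(\varepsilon^{-2})$ of random vertices suffices to estimate the maximum cut of a dense graph.

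*Keywords:* Mercer kernel; Kernel matrix; Hilbert–Schmidt operator; Reproducing kernel Hilbert space; Cut norm

## 1. Introduction

Let $X$ be a separable metric space with a Borel probability measure $\mu$. A Mercer kernel is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. It determines a reproducing kernel Hilbert space $\mathcal H_K$ and the operator
$$L_Kf(x)=\int_XK(x,y)f(y)\,d\mu(y).$$
For compact $X$, Mercer's theorem expands $K$ in the eigenfunctions of $L_K$, and $\mathcal H_K$ is the range of $L_K^{1/2}$. With learning on unbounded sets in view, Sun [21] carried both facts over to noncompact domains; see [4,20] for later extensions. The condition by which he verifies compactness of $L_K$ is
$$\|K\|_2^2:=\int_X\int_XK(x,y)^2\,d\mu(x)\,d\mu(y)<\infty. \tag{1.1}$$

A learning algorithm has no access to $L_K$. It sees independent points $x_1,\dots,x_n$ with law $\mu$ and the matrix
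$$(K_n)_{jl}=\frac1nK(x_j,x_l)\quad(j\ne l),\qquad (K_n)_{jj}=0. \tag{1.2}$$
The diagonal is omitted because $K(x,x)$ need not be integrable. How much of the Mercer expansion can be read from $K_n$?

Koltchinskii and Giné [10] proved that the spectrum of $K_n$ converges almost surely in $\ell^2$ to that of $L_K$ if and only if (1.1) holds. Rates require more. They are classical for bounded Mercer kernels [18]. For bounded symmetric kernels, $\delta^{-2}$ points give accuracy $\delta$ up to logarithmic factors [22], which improves [2]. These two papers also obtain errors relative to $\|K\|_2$, but only by sampling in proportion to $\|K(x,\cdot)\|^2$, which a learner cannot do.

Under (1.1) alone no rate is possible. A tiny set may carry a large eigenvalue, and the sample may miss this set or hit it too often. We prove that these accidents are the only obstruction, and we count them.

Let $K_n^B$ be $K_n$ with the rows and columns in $B$ set to zero, and let $L_K^w$ have the kernel $\sqrt{w(x)}K(x,y)\sqrt{w(y)}$. For every $n$ and $\delta>0$, Theorem 2 provides a set $B$ and a function $0\le w\le1$ such that
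$$\lambda_i^+(L_K^w)-\delta\ \le\ \lambda_i^+(K_n^B)\ \le\ \lambda_i^+(L_K)+\delta\qquad\text{for all }i. \tag{1.3}$$
Here $\lambda_i^+$ is the $i$th largest positive eigenvalue. Both $|B|$ and $n\int(1-w)\,d\mu$ are on average at most $C\|K\|_2^2/\delta^2$, with $C$ an absolute constant. The theorem holds for indefinite kernels as well, and it compares the operators themselves. Corollary 1 is the resulting sample version of the identity $\mathcal H_K=\operatorname{Ran}L_K^{1/2}$.

Deleting a few rows is known to control the norm, up to a constant factor, for matrices with independent entries [8,9,12,17] and for sample covariance matrices [5]. An estimate like our Theorem 1 holds for features with independent sub-Gaussian coordinates [23]. The entries of $K_n$ are dependent, we assume only a second moment, and (1.3) loses no constant factor.

For bounded test functions nothing needs to be deleted. Theorem 3 shows that the bilinear forms of $K_n$ and $L_K$ on such functions agree up to $C\|K\|_2/\sqrt n$. The best earlier bounds that we know are as follows:

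- For the cut norm, the error is of order $n^{-1/4}$ for bounded kernels [3], with weaker bounds for unbounded ones [7].
- For the maximum cut of a dense graph, $O(\varepsilon^{-4})$ vertices suffice [14,19], which removes a logarithm from [1].

We obtain $n^{-1/2}$ and $O(\varepsilon^{-2})$, and both are optimal.

The proofs split the Mercer series at the level $\delta$, as in [2,10,22]. The remainder is treated by the decoupling and symmetrization scheme of [19], followed by Grothendieck's inequality as in [12,17]. For the leading part we apply a dimension-free law of large numbers to $K(x,\cdot)$, regarded as an element of $L^2(\mu)$ rather than of $\mathcal H_K$. Its second moment is then (1.1) instead of the trace. Our bounds are in expectation, and we do not give an efficient algorithm for finding $B$.

## 2. Mercer theorem on random samples

In this section we compare $K_n$ with $L_K$. Section 3 shows that neither the assumption nor the bounds can be improved.

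**Assumption 1.** $K$ is symmetric and measurable, and satisfies (1.1).

Let $\lambda_i$ be the nonzero eigenvalues of $L_K$, ordered by decreasing modulus, with orthonormal eigenfunctions $\phi_i$. We write $\mu_n$ for the empirical measure, $\nu f=\int f\,d\nu$, and $|\cdot|$ for Euclidean norm or cardinality. The letter $C$ denotes absolute constants. A *weight* is a measurable function $w:X\to[0,1]$. The notations $K_n$, $K_n^B$ and $L_K^w$ are also used for other kernels and matrices.

For a compact self-adjoint operator $A$, set $\lambda_i^+(A)=0$ if $A$ has fewer than $i$ positive eigenvalues, and put $\lambda_i^-(A)=\lambda_i^+(-A)$. By the min–max principle,
$$\|J\|\le1,\quad\|A-J^*A'J\|\le\delta\quad\Longrightarrow\quad\lambda_i^\pm(A)\le\lambda_i^\pm(A')+\delta\quad\text{for all }i. \tag{2.1}$$

We use four known facts. Throughout, $\varepsilon_j$ are independent random signs.

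**(F1)** *Contraction* [15, Theorem 7], [13, Theorem 4.12]. Let $h$ be 1-Lipschitz and let $c,u_j$ be bounded functions of a parameter $t$. Then
$$\mathbf E\sup_t\Big[c(t)+\sum_j\varepsilon_jh(u_j(t))\Big]\le\mathbf E\sup_t\Big[c(t)+\sum_j\varepsilon_ju_j(t)\Big].$$
If $h(0)=0$, then also $\mathbf E\sup_t|\sum_j\varepsilon_jh(u_j(t))|\le2\,\mathbf E\sup_t|\sum_j\varepsilon_ju_j(t)|$.

**(F2)** *Grothendieck's inequality* [16]. For a real matrix $Z$ and unit vectors $e_j$ in a Hilbert space,
$$\sum_{j,l}Z_{jl}\langle e_j,e_l\rangle\le2\max_{a_j,t_l=\pm1}\sum_{j,l}Z_{jl}a_jt_l.$$

**(F3)** *Rounding* [11], which rests on the Marcus–Spielman–Srivastava solution of the Kadison–Singer problem. For finitely many $u_j\in\mathbf R^m$ and $p_j\in[0,1]$, some set $S$ of indices satisfies
$$\Big\|\sum_{j\in S}u_ju_j^T-\sum_jp_ju_ju_j^T\Big\|\le4\Big\|\sum_jp_j|u_j|^2u_ju_j^T\Big\|^{1/2}.$$

**(F4)** *Factorization* [6]. If $AA^*\le GG^*$, then $A=GW$ for a contraction $W$.

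Let $\xi$ be a square-integrable map from $X$ into a separable Hilbert space. Define
$$\eta(\xi)=\sup\big\{\,|(\mu_n-\mu)(\|\Theta\xi\|-s)_+|\ :\ s\ge0,\ \|\Theta\|_{HS}\le1\,\big\},$$
where $\Theta$ ranges over the Hilbert–Schmidt operators on that space. By homogeneity, for all $\Theta$ and $s\ge0$,
$$|(\mu_n-\mu)(\|\Theta\xi\|-s)_+|\le\eta(\xi)\|\Theta\|_{HS}. \tag{2.2}$$
Taking $\Theta$ of rank one gives the same bound for $(|\langle\theta,\xi\rangle|-s)_+$, with $\|\theta\|$ on the right.

**Lemma 1.** $\mathbf E\,\eta(\xi)^2\le Cn^{-1}\int\|\xi\|^2d\mu$.

**Proof.** Put $r=\|\xi\|$, $v=\mu r^2$, $\xi_j=\xi(x_j)$ and $r_j=r(x_j)$. If $\|\Theta\|_{HS}\le1$, then $\|\Theta\xi\|\le r$, so
$$(\|\Theta\xi\|-s)_+=(\|\Theta\xi\|-\min(s,r))_+ .$$
Symmetrization and (F1) give
$$n\,\mathbf E\eta\le4\,\mathbf E\sup_\Theta\Big|\sum_j\varepsilon_j\|\Theta\xi_j\|\Big|+4\,\mathbf E\sup_s\Big|\sum_j\varepsilon_j\min(s,r_j)\Big|.$$

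Let $g$ be a centered Gaussian vector with covariance $\Theta^*\Theta$. Then $\|\Theta\xi_j\|=\sqrt{\pi/2}\,\mathbf E_g|\langle g,\xi_j\rangle|$ and $\mathbf E\|g\|\le1$. The first supremum is therefore at most
$$\sqrt{\pi/2}\,\sup_{\|\theta\|\le1}\Big|\sum_j\varepsilon_j|\langle\theta,\xi_j\rangle|\Big|.$$
By (F1) its expectation is at most $\sqrt{2\pi}\,\mathbf E\|\sum_j\varepsilon_j\xi_j\|\le\sqrt{2\pi nv}$.

For the second supremum, condition on the sample and list the $r_j$ in increasing order. Then $\min(s,r_j)=\alpha_jr_j$ with $1\ge\alpha_1\ge\dots\ge\alpha_n\ge0$. Summation by parts bounds the supremum by $\max_m|\sum_{j\le m}\varepsilon_jr_j|$. Its expectation is at most $2\sqrt{nv}$ by Doob's inequality. Thus $\mathbf E\eta\le C\sqrt{v/n}$.

Replacing $x_j$ by $x_j'$ changes $\eta$ by at most $(r(x_j)+r(x'_j))/n$. The Efron–Stein inequality gives $\operatorname{Var}\eta\le2v/n$, and the lemma follows. □

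The next lemma will be applied to the remainder of the Mercer series.

**Lemma 2.** *Let $R$ be a symmetric square-integrable kernel with $\|L_R\|\le\delta$, and put*
$$\Gamma=\sup_{a,t\in[-1,1]^n}\big[a^TR_nt-4\delta(|a|^2+|t|^2)\big].$$
*Then $\mathbf E\Gamma\le C\|R\|_2^2/\delta$.*

**Proof.** For $\beta>0$ let
$$h_\beta(u)=\max_{|z|\le1}(zu-\beta z^2)=\frac1{2\beta}\int_0^{2\beta}(|u|-s)_+\,ds.$$
This function is 1-Lipschitz and $0\le h_\beta(u)\le u^2/(4\beta)$. Take $\xi(x)=R(\cdot,x)\in L^2(\mu)$ and $\eta=\eta(\xi)$, and set $g_t=n^{-1}\sum_lt_lR(\cdot,x_l)$.

Let $\|\theta\|\le1$ and $t\in[-1,1]^n$. Since $\langle\theta,\xi\rangle=L_R\theta$, (2.2) gives
$$\langle\theta,g_t\rangle\le\frac{\beta|t|^2}n+\mu_nh_\beta(\langle\theta,\xi\rangle)\le\frac{\beta|t|^2}n+\frac{\delta^2}{4\beta}+\eta .$$
Optimizing over $\beta$ and $\theta$, we obtain
$$\|g_t\|\le\frac{\delta|t|}{\sqrt n}+\eta. \tag{2.3}$$

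Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. As $R_n$ has zero diagonal,
$$a^TR_nt=4\,\mathbf E_I\sum_{j\in I,\ l\notin I}a_j(R_n)_{jl}t_l .$$
Maximizing over the $a_j$ shows that $\Gamma\le4\mathbf E_I\Gamma_I$, where
$$\Gamma_I=\sup_t\Big[\sum_{j\in I}h_\delta(g_t(x_j))-\delta|t|^2\Big]$$
and $t\in[-1,1]^n$ now vanishes on $I$. Fix $I$. By (2.3),
$$|I|\,\mu h_\delta(g_t)\le\frac{n\|g_t\|^2}{4\delta}\le\frac\delta2|t|^2+\frac{n\eta^2}{2\delta}. \tag{2.4}$$
Consequently
$$\Gamma_I\le\frac{n\eta^2}{2\delta}+\sup_t\Big[\sum_{j\in I}\big(h_\delta(g_t(x_j))-\mu h_\delta(g_t)\big)-\frac\delta2|t|^2\Big].$$

Condition on the $x_l$ with $l\notin I$, which fixes the functions $g_t$. By symmetrization and (F1), the expectation of the last supremum is at most
$$2\,\mathbf E\sup_t\Big[\sum_{j\in I}\varepsilon_jg_t(x_j)-\frac\delta4|t|^2\Big]\le\frac2\delta\sum_{l\notin I}\mathbf E\Big(\frac1n\sum_{j\in I}\varepsilon_jR(x_j,x_l)\Big)^2\le\frac{\|R\|_2^2}{2\delta}.$$
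Finally $n\,\mathbf E\eta^2\le C\|R\|_2^2$ by Lemma 1. □

For the leading part of the series we compare second moment matrices.

**Lemma 3.** *Let $\xi:X\to\mathbf R^d$ be square-integrable and let $\delta>0$. Put $\eta=\eta(\xi)$, $v_j=\xi(x_j)/\sqrt n$ and $B_1=\{j:|v_j|>\delta\}$.*

(a) *There is a set $B_2$ with $|B_2|\le936\,n\eta^2/\delta^2$ and*
$$\sum_{j\notin B_1\cup B_2}v_jv_j^T\le\int\xi\xi^Td\mu+73\delta^2I.$$

(b) *For every set $B$ of indices there is a weight $w$ with $\mu(1-w)\le|B|/n+4\eta^2/\delta^2$ and*
$$\int w\,\xi\xi^Td\mu\le\sum_{j\notin B}v_jv_j^T+\delta^2I.$$
*If $\mu$ has no atoms, $w$ can be taken to be an indicator function.*

**Proof.** We start with a duality statement. Let $\nu$ be $\mu$ or $\mu_n$. Suppose that a matrix $Q\ge0$ and a number $\gamma$ satisfy
$$\nu\min(1,\xi^TY\xi)\le\operatorname{tr}(QY)+\gamma\qquad\text{for all }Y\ge0. \tag{2.5}$$
We claim that some weight has $\nu(1-w)\le\gamma$ and $\nu(w\xi\xi^T)\le Q$.

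The pairs $(\nu(1-w),\nu(w\xi\xi^T))$ form a compact convex set, by weak* compactness of the set of weights. If the claim fails, strict separation gives $\alpha\ge0$ and $Y\ge0$ with
$$\inf_w\nu\big[\alpha(1-w)+w\,\xi^TY\xi\big]>\alpha\gamma+\operatorname{tr}(QY).$$
The choice $w=0$ excludes $\alpha=0$, so we may take $\alpha=1$. The infimum then equals $\nu\min(1,\xi^TY\xi)$, contrary to (2.5). This proves the claim.

For $u\ge0$ we have
$$\min(1,u^2)=2\int_0^1(u-s)_+\,ds-2(u-1)_+ .$$
Thus (2.2) with $\Theta=Y^{1/2}$ yields
$$|(\mu_n-\mu)\min(1,\xi^TY\xi)|\le4\eta\sqrt{\operatorname{tr}Y}\le\delta^2\operatorname{tr}Y+\frac{4\eta^2}{\delta^2}. \tag{2.6}$$
Since $\mu_n\min(1,\xi^TY\xi)\le|B|/n+\sum_{j\notin B}v_j^TYv_j$, the claim with $\nu=\mu$ proves (b). Only finitely many integrals of $w$ are involved. So in the atomless case Lyapunov's convexity theorem replaces $w$ by an indicator.

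With $\nu=\mu_n$, the claim and (2.6) give numbers $w_j\in[0,1]$ such that
$$m:=\sum_j(1-w_j)\le\frac{4n\eta^2}{\delta^2},\qquad\sum_jw_jv_jv_j^T\le\int\xi\xi^Td\mu+\delta^2I.$$
It remains to round them. Put
$$p_j=81(1-w_j),\qquad G=\{j\notin B_1:p_j\le1\},\qquad A=\sum_{j\in G}(1-w_j)v_jv_j^T .$$
At most $81m$ indices lie outside $B_1\cup G$. We shall find $S\subset G$ with
$$|S|\le153m,\qquad\sum_{j\in S}v_jv_j^T\ge A-72\delta^2I. \tag{2.7}$$

If $m\le1$, then $A\le\delta^2I$ and $S=\emptyset$ works. Otherwise, for $j\in G$ let
$$u_j=\big((A+\delta^2I)^{-1/2}v_j,\ m^{-1/2}\big)\in\mathbf R^{d+1},$$
so that $|u_j|^2\le2$. The two diagonal blocks of the positive matrix $\sum_{j\in G}p_ju_ju_j^T$ have norm at most $81$, so its norm is at most $162$. By (F3), some $S\subset G$ has rounding error at most $4\sqrt{324}=72$. The two diagonal blocks of this estimate give
$$\sum_{j\in S}v_jv_j^T\ge81A-72(A+\delta^2I),\qquad\frac{|S|}m\le81+72,$$
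and (2.7) follows.

Let $B_2$ consist of $S$ and the indices outside $B_1\cup G$. Then $|B_2|\le234m$ and
$$\sum_{j\notin B_1\cup B_2}v_jv_j^T=\sum_{j\in G\setminus S}v_jv_j^T\le\sum_{j\in G}w_jv_jv_j^T+72\delta^2I,$$
which proves (a). □

The last lemma turns an error of order $\delta^2$ in second moments into an error of order $\delta$ in operators.

**Lemma 4.** *Let $\Lambda$ be a real diagonal $d\times d$ matrix whose diagonal entries exceed $\delta$ in modulus. Let $U:E_1\to\mathbf R^d$ and $V:E_2\to\mathbf R^d$ be bounded operators on Hilbert spaces, at least one of them a contraction. Suppose that, for some $\gamma>0$,*
$$\Lambda UU^*\Lambda\le\Lambda VV^*\Lambda+\gamma^2\delta^2I .$$
*Then there is a contraction $J:E_1\to E_2$ with*
$$\|\Lambda(U-VJ)\|\le\gamma\delta,\qquad\|U^*\Lambda U-J^*V^*\Lambda VJ\|\le(2\gamma+\gamma^2)\delta .$$

**Proof.** Apply (F4) to $\Lambda U$ and the row operator $(\Lambda V,\ \gamma\delta I)$. It gives $\Lambda U=\Lambda VJ+\gamma\delta J'$ with contractions $J$ and $J'$. Hence $F=U-VJ$ satisfies $\|\Lambda F\|\le\gamma\delta$ and $\|F\|\le\gamma$. The difference to be estimated equals both
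$$(VJ)^*\Lambda F+F^*\Lambda VJ+F^*\Lambda F\qquad\text{and}\qquad U^*\Lambda F+F^*\Lambda U-F^*\Lambda F .$$
Use the first expression if $\|V\|\le1$ and the second if $\|U\|\le1$. □

Now fix $\delta>0$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of modulus greater than $\delta$. Put
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\quad\phi=(\phi_1,\dots,\phi_d)^T,\quad H(x,y)=\phi(x)^T\Lambda\phi(y),\quad R=K-H.$$
Then $\|L_R\|\le\delta$. Our first theorem gives the rate at which the Mercer series converges on the sample.

**Theorem 1.** *Under Assumption 1 there is a random set $B_0$ such that*
$$\|R_n^{B_0}\|\le18\delta,\qquad\mathbf E|B_0|\le\frac C{\delta^2}\sum_{|\lambda_i|\le\delta}\lambda_i^2 .$$

**Proof.** Let $Y\ge0$ be an $n\times n$ matrix with all $Y_{jj}\le1$. Write $Y_{jl}=y_jy_l\langle e_j,e_l\rangle$ with $y_j=\sqrt{Y_{jj}}$ and unit vectors $e_j$. Applying (F2) to the matrix $(y_j(R_n)_{jl}y_l)$ and using the definition of $\Gamma$, we get
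$$\operatorname{tr}(R_nY)\le2\Gamma+16\delta\operatorname{tr}Y .$$

Among such matrices with $\operatorname{tr}(R_nY)\ge18\delta\operatorname{tr}Y$, choose one of largest trace. They form a compact set containing $0$, so this is possible. Then $\operatorname{tr}Y\le\Gamma/\delta$, and $B_+=\{j:Y_{jj}=1\}$ has at most $\Gamma/\delta$ elements.

Suppose that a vector $a\ne0$ vanishing on $B_+$ had $a^TR_na\ge18\delta|a|^2$. Adding a small positive multiple of $aa^T$ to $Y$ would contradict maximality. Hence $R_n^{B_+}\le18\delta I$.

The same argument for $-R_n$ gives a set $B_-$, and $B_+\cup B_-$ has at most $2\Gamma/\delta$ elements. Let $B_0$ be the first set of least cardinality, in a fixed ordering, that satisfies the norm bound. Lemma 2 bounds its expected size. □

From now on take $\xi=\Lambda\phi$, with $\eta$, $v_j$ and $B_1$ as in Lemma 3. Since $\mu|\xi|^2\le\|K\|_2^2$, Lemma 1 and Markov's inequality give
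$$n\,\mathbf E\eta^2\le C\|K\|_2^2,\qquad\mathbf E|B_1|\le\|K\|_2^2/\delta^2 . \tag{2.8}$$
Let $M=(H(x_j,x_l)/n)_{j,l}$, with its diagonal $D$ included. Then
$$K_n=M-D+R_n,\qquad|D_{jj}|\le|v_j|^2/\delta. \tag{2.9}$$
Together with Theorem 1 this shows that
$$\|K_n^B-M^B\|\le19\delta\qquad\text{whenever }B\supset B_0\cup B_1. \tag{2.10}$$

We can now prove the main result.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $n$ and $\delta>0$ there is a random variable $T\ge0$ with*
$$\mathbf ET\le C\,\|K\|_2^2/\delta^2$$
*such that almost surely the following statements hold.*

(i) *There are a set $B$ with $|B|\le T$ and a contraction $J:\mathbf R^n\to L^2(\mu)$ with $\|K_n^B-J^*L_KJ\|\le\delta$. In particular,*
$$\lambda_i^\pm(K_n^B)\le\lambda_i^\pm(L_K)+\delta\qquad\text{for all }i.$$
*If $|\lambda_i|>\delta$, then $J^*\phi_i$ lies within $\delta/|\lambda_i|$ of the vector $n^{-1/2}(\phi_i(x_j)1_{j\notin B})_j$.*

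(ii) *For every set $B$ there are a weight $w$ with $\mu(1-w)\le(T+|B|)/n$ and a contraction $J:L^2(\mu)\to\mathbf R^n$ with $\|L_K^w-J^*K_n^BJ\|\le\delta$. In particular,*
$$\lambda_i^\pm(L_K^w)\le\lambda_i^\pm(K_n^B)+\delta\qquad\text{for all }i.$$
*If $\mu$ has no atoms, $w$ can be taken to be an indicator function.*

**Proof.** It suffices to prove the estimates with $111\delta$ in place of $\delta$ and then rescale. The eigenvalue inequalities follow from (2.1). Set
$$T=|B_0|+|B_1|+936\,n\eta^2/\delta^2 .$$
Theorem 1 and (2.8) bound $\mathbf ET$.

For a set $B$ and a weight $w$, define maps into $\mathbf R^d$ by
$$U_Ba=\frac1{\sqrt n}\sum_{j\notin B}a_j\phi(x_j),\qquad V_wb=\int\sqrt w\,b\,\phi\,d\mu .$$
Bessel's inequality gives $\|V_w\|\le1$. Moreover,
$$U_B^*\Lambda U_B=M^B,\qquad\Lambda U_BU_B^*\Lambda=\sum_{j\notin B}v_jv_j^T,$$
$$V_w^*\Lambda V_w=L_H^w,\qquad\Lambda V_wV_w^*\Lambda=\int w\,\xi\xi^Td\mu .$$

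For (i) take $B=B_0\cup B_1\cup B_2$, with $B_2$ from Lemma 3(a). Lemma 4 applies to $U=U_B$ and $V=V_1$ with $\gamma=\sqrt{73}$. It gives $\|M^B-J^*L_HJ\|\le91\delta$. By (2.10) and $\|L_R\|\le\delta$,
$$\|K_n^B-J^*L_KJ\|\le(19+91+1)\delta=111\delta.$$
The statement about $\phi_i$ follows from the $i$th row of the estimate $\|\Lambda(U_B-V_1J)\|\le\gamma\delta$.

For (ii) put $B'=B\cup B_0\cup B_1$, and let $w$ be given by Lemma 3(b) for $B'$. Then $\mu(1-w)\le(T+|B|)/n$. Lemma 4 applies to $U=V_w$ and $V=U_{B'}$ with $\gamma=1$. It gives $\|L_H^w-J^*M^{B'}J\|\le3\delta$, and therefore
$$\|L_K^w-J^*K_n^{B'}J\|\le23\delta .$$
Finally $K_n^{B'}=PK_n^BP$ for a coordinate projection $P$, so we replace $J$ by $PJ$. □

The set in (i) depends on $\mu$, but the numbers
$$\hat\lambda_i=\min_{|B|\le k}\lambda_i^+(K_n^B)$$
depend on the data only. With probability at least $1-C\|K\|_2^2/(k\delta^2)$ we have $T\le k$, and then, for all $i$,
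$$\inf_{\mu(1-w)\le2k/n}\lambda_i^+(L_K^w)-\delta\ \le\ \hat\lambda_i\ \le\ \lambda_i^+(L_K)+\delta. \tag{2.11}$$

We turn to bounded test functions. Let $\mathcal A=[-1,1]^n$, and let $\mathcal B$ be the set of measurable functions from $X$ to $[-1,1]$.

**Theorem 3.** *Under Assumption 1 there is a random variable $\Delta$ with*
$$\mathbf E\Delta\le C\|K\|_2/\sqrt n$$
*and, almost surely, a relation $\sim$ between $\mathcal A$ and $\mathcal B$ with the following properties. Each element of either set is related to some element of the other, $1\sim1$, and*
$$\Big|\frac1na^TK_na'-\langle L_Kb,b'\rangle\Big|\le\Delta\qquad\text{whenever }a\sim b\text{ and }a'\sim b'.$$

**Proof.** We may assume $\|K\|_2>0$. Use the notation above with $\delta=\|K\|_2/\sqrt n$, and put
$$c(a)=\frac1n\sum_ja_j\phi(x_j),\qquad p(b)=\int b\,\phi\,d\mu .$$
The compact convex sets $\Lambda c(\mathcal A)$ and $\Lambda p(\mathcal B)$ have support functions $\mu_n|\langle\theta,\xi\rangle|$ and $\mu|\langle\theta,\xi\rangle|$. By (2.2) with $s=0$, their Hausdorff distance is at most $\eta$.

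Let $\rho=\max\{\eta,|(\mu_n-\mu)\xi|\}$. Then $\mathbf E\rho^2\le C\delta^2$. Define $a\sim b$ to mean
$$|\Lambda(c(a)-p(b))|\le\rho .$$
This relation has the first two properties.

Let $a\sim b$ and $a'\sim b'$. Write $c(a)=p(b)+e$ and $c(a')=p(b')+e'$. Bessel's inequality gives $|p(b)|,|p(b')|\le1$, and $|e|\le\rho/\delta$. Therefore
$$\Big|\frac1na^TMa'-\langle L_Hb,b'\rangle\Big|=\big|p(b)^T\Lambda e'+e^T\Lambda p(b')+e^T\Lambda e'\big|\le2\rho+\frac{\rho^2}\delta .$$
The remaining terms are bounded by (2.9) and the definition of $\Gamma$:
$$|\langle L_Rb,b'\rangle|\le\delta,\qquad\frac{|a^TDa'|}n\le\frac{\mu_n|\xi|^2}{n\delta},\qquad\frac{|a^TR_na'|}n\le8\delta+\frac\Gamma n .$$
Let $\Delta$ be the sum of the four right-hand sides. Since $\|K\|_2^2=n\delta^2$, Lemma 2 gives $\mathbf E\Delta\le C\delta$. □

**Remark.** The kernel values may be noisy. Suppose that $K(x_j,x_l)$ in (1.2) is replaced by $K(x_j,x_l)+N(x_j,x_l,\omega_{jl})$. Here the $\omega_{jl}=\omega_{lj}$ are i.i.d. and independent of the sample, and $N$ is symmetric in its first two arguments, centered in the third, and has second moment $\sigma^2$.

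Include the noise in $R_n$, so that only Lemma 2 is affected. The rows indexed by $I$ are still conditionally i.i.d. The bound (2.4) gains the term $(4n\delta)^{-1}\sum_l\mathbf E[N^2\mid x_l]$, and in the final estimate $\|R\|_2^2$ becomes $\|R\|_2^2+\sigma^2$. Thus Theorems 2 and 3 hold with $\|K\|_2^2+\sigma^2$ in place of $\|K\|_2^2$.

In the setting of [21], $\mathcal H_K$ consists of the functions $f=L_K^{1/2}g$, and $\|f\|_K$ is the least possible $\|g\|$. The first $m$ Mercer eigenfunctions approximate its unit ball with the optimal squared $L^2$ error $\lambda_{m+1}$. The eigenvectors of the trimmed matrix do nearly as well, apart from a few points.

**Corollary 1.** *Let Assumption 1 hold with $L_K\ge0$, and let $k\ge1$ and $m<n$. Choose $\hat B$ to minimize $\lambda^+_{m+1}(K_n^B)$ subject to $|B|\le k$. Let $\mathcal U$ be spanned by orthonormal eigenvectors for the $m$ largest eigenvalues of $K_n^{\hat B}$. Then every $f=L_K^{1/2}g$ satisfies*
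$$\mathbf E\inf_{u\in\mathcal U}\frac1n\sum_{j=1}^n\min\{1,(f(x_j)-u_j)^2\}\le C\Big[\Big(\lambda^+_{m+1}(L_K)+\frac{\|K\|_2}{\sqrt k}\Big)\|g\|^2+\frac kn\Big].$$

**Proof.** We may assume $\|K\|_2>0$. Integrating the tail bound (2.11) gives
$$\mathbf E\hat\lambda_{m+1}\le\lambda^+_{m+1}(L_K)+C\|K\|_2/\sqrt k .$$
Take $\delta=\|K\|_2/\sqrt k$ and $B=\hat B\cup B_0\cup B_1$, so that $\mathbf E|B|\le Ck$. Put $f_1=L_H^{1/2}g$. Then $\|f-f_1\|^2\le\delta\|g\|^2$.

Let $a$ be a unit vector that vanishes on $B$ and is orthogonal to $\mathcal U$. By the Cauchy–Schwarz inequality and (2.10),
$$\frac1n\Big(\sum_ja_jf_1(x_j)\Big)^2\le\|g\|^2\,a^TMa\le\|g\|^2(\hat\lambda_{m+1}+19\delta).$$
By duality, some $u\in\mathcal U$ satisfies the same bound for $n^{-1}\sum_{j\notin B}(f_1(x_j)-u_j)^2$. The infimum in the statement is therefore at most
$$\frac{|B|}n+2\|g\|^2(\hat\lambda_{m+1}+19\delta)+2\mu_n(f-f_1)^2 .$$
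Taking expectations completes the proof. □

## 3. Square integrability and the number of deleted points

In this section we show that the results are sharp, already for Mercer kernels on finite sets. We first consider the amount that has to be deleted.

**Proposition 1.** *Let $n\ge2$, $1\le k\le n$ and $\delta>0$. There are a probability measure and a Mercer kernel with $\|K\|_2^2=4k\delta^2$ having the following properties. The eigenvalue inequalities of Theorem 2(i) require $\mathbf E|B|\ge k/6$. Those of Theorem 2(ii), with $B=\emptyset$, require $\mathbf E\,\mu(1-w)\ge k/(4n)$.*

**Proof.** Let $X=\{0,1,\dots,k\}$, and give each of $1,\dots,k$ the mass $1/n$. Set $K(m,m)=2\delta n$ for $m\ge1$, and $K=0$ elsewhere. Then $L_K$ has the eigenvalue $2\delta$ with multiplicity $k$, and no other nonzero eigenvalue.

Let $k_2$ be the number of points $m\ge1$ that are drawn at least twice. For each point this has probability at least $\frac12(1-1/n)^{n-1}\ge1/6$, and at most $1/2$ by Markov's inequality. Two remaining copies of a point produce the eigenvalue $-2\delta$, so (i) forces $|B|\ge k_2$.

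The matrix $K_n$ has exactly $k_2$ positive eigenvalues, while $L_K^w$ has the eigenvalues $2\delta w(m)$. Thus (ii) forces $w(m)\le1/2$ for at least $k-k_2$ points. Taking expectations proves both assertions. □

Next, no bound on the eigenvalues that is weaker than (1.1) yields a sample size.

**Proposition 2.** *Let $\sigma_1\ge\sigma_2\ge\dots>0$ with $\sum_i\sigma_i^2=\infty$. For every $n$ there are a probability measure and a Mercer kernel with $\lambda_i\le\sigma_i$ for all $i$, such that $K_n=0$ with probability at least $0.99$, whereas*
$$\lambda_1^+(L_K^w)\ge\sigma_1/8\qquad\text{whenever }\mu(1-w)\le1/8 .$$

**Proof.** Put $\alpha=\sigma_1/2$ and $\tau_i=\sigma_{i+1}/2$. Choose $m$ so that $v=\sum_{i\le m}\tau_i^2\ge50n^2\alpha^2$, and let $p_i=\alpha\tau_i/v<1$. On $X=\{0,1\}^m$ let the coordinates $x^{(i)}$ be independent with means $p_i$. Define
$$\psi(x)=\big(\sqrt{\tau_i/p_i}\;x^{(i)}\big)_{i\le m},\qquad K(x,y)=\langle\psi(x),\psi(y)\rangle .$$

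The mean $z=\mu\psi$ has $|z|^2=\sum_i\tau_ip_i=\alpha$. The nonzero eigenvalues of $L_K$ are those of the matrix $\mu(\psi\psi^T)\le\operatorname{diag}(\tau_i)+zz^T$. Hence $\lambda_1\le\tau_1+\alpha\le\sigma_1$ and $\lambda_{i+1}\le\tau_i\le\sigma_{i+1}$.

Two independent points have a nonzero kernel value with probability at most $\sum_ip_i^2=\alpha^2/v$. A union bound over pairs gives the assertion about $K_n$.

The function $f=\langle z,\psi\rangle=\sum_i\tau_ix^{(i)}$ has mean $\alpha$ and variance at most $\tau_1\alpha\le\alpha^2$. If $\mu(1-w)\le1/8$, the Cauchy–Schwarz inequality gives $\mu(wf)\ge\alpha/2$. Therefore
$$\lambda_1^+(L_K^w)\ge\langle L_K^w\sqrt w,\sqrt w\rangle=|\mu(w\psi)|^2\ge\frac{(\mu(wf))^2}{\alpha}\ge\frac{\sigma_1}8 .\qquad\square$$

The rate in Theorem 3 is also optimal. Take $K=1_{S\times S}$ with $\mu(S)=1/2$. Then $n^{-1}1^TK_n1=N(N-1)/n^2$ with $N$ binomial, and this deviates from $1/4$ by the order $n^{-1/2}$.

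## 4. Examples of Gaussian kernels and graphs

We begin with the example of [21], in which the measure may be infinite.

**Example 1.** *Let $K(x,y)=e^{-|x-y|^2/c^2}$ on $\mathbf R^m$, and consider $L_K$ on $L^2(r\,dx)$ with $0<r\in L^2(\mathbf R^m)$. Draw the sample from any positive probability density $q$, and form the matrix (1.2) of*
$$\widetilde K(x,y)=K(x,y)\sqrt{\frac{r(x)r(y)}{q(x)q(y)}} .$$
*Then Theorem 2 compares this matrix with $L_K$, and $\mathbf ET\le C(\pi c^2/2)^{m/2}\|r\|_2^2/\delta^2$ for all $n$ and $q$.*

**Proof.** Multiplication by $\sqrt{r/q}$ is a unitary map from $L^2(r\,dx)$ onto $L^2(q\,dx)$ that carries $L_K$ to $L_{\widetilde K}$. By Young's inequality,
$$\|\widetilde K\|_2^2=\iint e^{-2|x-y|^2/c^2}r(x)r(y)\,dx\,dy\le(\pi c^2/2)^{m/2}\|r\|_2^2 .\qquad\square$$

For $r(x)=(1+|x|)^{-s}$ with $m/2<s\le m$, the trace $\int r\,dx$ is infinite. No choice of $q$ then makes $\widetilde K$ bounded.

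**Example 2.** *Let $E\subset X\times X$ be a symmetric set of measure $p>0$. Join $j$ and $l$ when $(x_j,x_l)\in E$, and let $A$ be the adjacency matrix. For every $\varepsilon>0$ there is a set $B$ with $\mathbf E|B|\le\varepsilon n$ and*
$$\lambda_i^\pm(A^B)\le n\lambda_i^\pm(L_{1_E})+C\sqrt{np/\varepsilon}\qquad\text{for all }i.$$

**Proof.** For $K=1_E$ we have $A=nK_n$ and $\|K\|_2^2=p$. Apply Theorem 2(i) with $\delta=C\sqrt{p/(\varepsilon n)}$. □

This covers random geometric graphs in every dimension, including those of bounded average degree.

Finally, let $\|K\|_\square=\sup_{S,S'}|\int_{S\times S'}K\,d\mu\,d\mu|$ be the cut norm, and let $\|K\|_{\square,n}=n^{-1}\max_{S,S'}|1_S^TK_n1_{S'}|$ be its sample version.

**Example 3.** *Under Assumption 1,*
$$\mathbf E\,\big|\|K\|_{\square,n}-\|K\|_\square\big|\le C\|K\|_2/\sqrt n .$$
*Moreover, let $G$ be a simple graph with $N$ vertices and $pN^2/2$ edges. Draw $n$ vertices independently and uniformly, and let $G_n$ be the graph that they induce on $\{1,\dots,n\}$. Then*
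$$\mathbf E\Big|\frac{\operatorname{maxcut}(G_n)}{n^2}-\frac{\operatorname{maxcut}(G)}{N^2}\Big|\le C\sqrt{\frac pn}.$$

**Proof.** By bilinearity,
$$\|K\|_\square=\frac14\sup_{b,b'\in\mathcal B}|\langle L_K(1+b),1+b'\rangle|,$$
and the corresponding formula holds for the sample. Expand the form into four terms. Since $1\sim1$, Theorem 3 shows that each term changes by at most $\Delta$ on passing to related vectors. The same is true in the other direction. The two suprema therefore differ by at most $\Delta$.

For the second assertion let $\mu$ be uniform on the vertices, and let $K$ be the adjacency kernel, so that $\|K\|_2^2=p$. Since $K$ vanishes on the diagonal, $\frac14\langle L_K(1+b),1-b\rangle$ is affine in each coordinate of $b$. Its maximum over $\mathcal B$ is thus attained at a sign vector and equals $\operatorname{maxcut}(G)/N^2$. In the same way,
$$\frac{\operatorname{maxcut}(G_n)}{n^2}=\max_{a\in\mathcal A}\frac1{4n}(1+a)^TK_n(1-a).$$
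By Theorem 3 these two maxima differ by at most $\Delta$. □

Hence $O(\varepsilon^{-2})$ random vertices determine the maximum cut up to $\varepsilon N^2$ with probability $2/3$. Fewer do not suffice. For a clique on a fraction $\theta$ of the vertices the normalized maximum cut tends to $\theta^2/4$ as $N\to\infty$, and estimating it amounts to estimating the bias of a coin.
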